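\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\tx}{\tilde x}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Forward-reflected-backward splitting with arbitrary step-sizes and the exact window of sparse recovery}
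\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the step-sizes for which the forward-reflected-backward (FRB) method, applied to a sparse feasibility problem with $m$ Gaussian equations in $n$ unknowns, finds the $r$-sparse solution from every starting point. Asymptotically they form a window, whose two ends we compute with exact constants. The lower end depends on the solution through an explicit functional. With a fixed step-size, the transition to global recovery occurs at $m$ of order $n^{2/3}(r\log(n/r))^{1/3}$ for a Gaussian signal, and the same is true of alternating projections. Large steps are handled by a structural result: when the smooth term is a convex quadratic, FRB is a proximal alternating minimization method, and under mild assumptions it converges to a cycle of period at most two for every step-size.
\end{abstract}

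\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C26; Secondary 49J52, 60B20, 94A12.

\noindent{\bfseries Keywords:} Forward-reflected-backward splitting, merit function, sparse feasibility, alternating projections, spurious fixed point, phase transition.

\section{Introduction}

Consider the minimization of $F=f+g$, where $f:\Rn\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc) and $\nabla g$ is $L$-Lipschitz. The \emph{forward-reflected-backward} (FRB) method, introduced by Malitsky and Tam~\cite{MT} for monotone inclusions, takes the form
\begin{equation}\label{frb}
x_{k+1}\in\prox_{\lambda f}\big(x_k-2\lambda\nabla g(x_k)+\lambda\nabla g(x_{k-1})\big).
\end{equation}
Wang and Wang~\cite{WW} proved, without convexity, that bounded FRB sequences converge to stationary points when $\lambda<1/(4L)$ and a merit function has the Kurdyka-\L ojasiewicz (KL) property. The bound was later raised to $1/(3L)$; see~\cite{WTOW}. Following Li and Pong~\cite{LP}, Wang and Wang tested the method on
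\begin{equation}\label{prob}
\min_{x\in D}\tfrac12\dist^2(x,C),\qquad C=\{x:Ax=A\tx\},\quad D=\{x:\norm x_0\le r,\ \norm x_\infty\le l\},
\end{equation}
where $A\in\R^{m\times n}$ has independent standard Gaussian entries, $\tx$ has $r$ nonzero entries, and $l$ is large. FRB often found $\tx$ for $n\le1000$. However, a footnote in~\cite[Section 4]{WW} reports that it tends to stall at other stationary points for $n\ge4000$. The KL theory does not distinguish between these outcomes.

\emph{We ask for which step-sizes FRB finds $\tx$ from every starting point, and what it does for the remaining ones.}

The answer involves the scale-invariant quantity
\begin{equation}\label{kappa}
\kappa=\max_{t>0}\ \frac1{t^2}\sum_{j:\,|\tx_j|\le t}\tx_j^2\ \in[1,r].
\end{equation}
It equals $r$ for entries of equal modulus, is about $0.214r$ for Gaussian entries, and is bounded for geometrically decaying entries. When $r\log(en/r)=o(m)$, and under a mild condition on $\kappa$, we show that the step-sizes giving global recovery are asymptotically those between
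\begin{equation}\label{ends}
\lambda_-=\sqrt{\frac{2\kappa\,n(n-m)\log(n/r)}{m^3}}\qquad\text{and}\qquad\lambda_+=\frac{2n}{3m}.
\end{equation}
Below this window there is an attracting wrong point, and above it there are $2$-cycles (Theorem~\ref{thm:window}). For Gaussian signals, a step-size permitted by the existing FRB theory therefore requires $m$ of order $n^{2/3}(r\log(n/r))^{1/3}$, whereas $\lambda=n/(2m)$ succeeds throughout the regime.

Two earlier results are closest to ours. Hesse, Luke and Neumann~\cite{HLN} proved global recovery by alternating projections under a restricted isometry condition on $A^\dagger A$ that forces $m>n/2$. Corollary~\ref{cor} gives the exact threshold for that method as well. Cartis and Thompson~\cite{CT} gave a sufficient condition for iterative hard thresholding with a Gaussian matrix to have only one fixed point. We follow their plan of separating convergence from the study of fixed points, and we refine their union bound. To our knowledge, the dependence on $\kappa$ and the matching converse are new. Since $L=1$ in~\eqref{prob}, the value $\lambda_+$ can exceed $1/(3L)$ by any factor, so we also need a convergence theorem without a step-size restriction.

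Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:two} treats FRB with an arbitrary step-size, and Section~\ref{sec:window} determines the window. Section~\ref{sec:exp} addresses two features of the experiments in~\cite{WW}, namely the sparsity $r=\lceil m/5\rceil$ and the start at the origin. Open questions are listed in Section~\ref{sec:end}.

\section{Notations and preliminaries}\label{sec:prelim}

For $V\subseteq\{1,\dots,n\}$, we write $\R^V$ for the space of vectors supported in $V$ and $x_V$ for the projection of $x$ onto it. A submatrix $G_{UV}$ is viewed as a map from $\R^V$ to $\R^U$, and matrices carry the operator norm. For a symmetric positive semidefinite $Q$, put $\norm x_Q^2=\ip x{Qx}$. We denote by $\partial$ the limiting subdifferential and by $\lambda_f$ the threshold of prox-boundedness of $f$, so that~\eqref{frb} is well defined for $0<\lambda<\lambda_f$.

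A proper lsc function $\Psi$ is a \emph{KL function} if for each $\bar w\in\dom\partial\Psi$ there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\R_+$, with $\varphi(0)=0$ and with positive continuous derivative on $(0,\eta)$, such that $\varphi'(\Psi(w)-\Psi(\bar w))\dist(0,\partial\Psi(w))\ge1$ for all $w$ near $\bar w$ with $0<\Psi(w)-\Psi(\bar w)<\eta$. Proper lsc semialgebraic functions are KL functions; see~\cite{ABS}.

\begin{fact}\label{fact:abs}\emph{\cite[Theorem 2.9]{ABS}}
Let $\Psi$ be a KL function and let $a,b>0$. Suppose that for all $k$
\[
\Psi(w_{k+1})+a\norm{w_{k+1}-w_k}^2\le\Psi(w_k),\qquad\dist(0,\partial\Psi(w_{k+1}))\le b\norm{w_{k+1}-w_k},
\]
and that $w_k\to\bar w$ and $\Psi(w_k)\to\Psi(\bar w)$ along a subsequence. Then $\sum_k\norm{w_{k+1}-w_k}<\infty$.
\end{fact}

\begin{fact}\label{fact:dg}\emph{\cite[Lemma 2.2]{DG}}
Let $\Pi$ be the orthogonal projector onto a uniformly distributed $k$-dimensional subspace of $\R^N$, $k<N$, and let $\norm u=1$. The events $\norm{\Pi u}^2\ge\beta k/N$ (for $\beta>1$) and $\norm{\Pi u}^2\le\beta k/N$ (for $0<\beta<1$) have probability at most $(\beta e^{1-\beta})^{k/2}$.
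\end{fact}

For the Gaussian matrix $A$, set
\[
P=A^\dagger A,\qquad p=\frac mn,\qquad G=\frac1pP,\qquad\delta_s=\max_{|V|\le s}\norm{G_{VV}-\Id}.
\]
Thus $P$ projects onto a uniformly distributed $m$-dimensional subspace, $G^2=G/p$, and the law of $G$ is invariant under orthogonal conjugation. All parameters may depend on $n$. We write \emph{whp} for ``with probability tending to one as $n\to\infty$'', and asymptotic estimates of random quantities are meant whp. The next lemma is standard; for (i) see~\cite{BDDW}.

\begin{lemma}\label{lem:prob}
(i) If $s\log(en/s)=o(m)$, then whp $\delta_s\le16\sqrt{s\log(en/s)/m}$.

(ii) If $\xi$ is uniform on the unit sphere of $\R^N$ and $1\le s=o(N)$, then the $s$-th largest of the $|\xi_i|$ is $(1+o(1))\sqrt{2\log(N/s)/N}$.

(iii) If $\xi$ is uniform on the unit sphere of an $N$-dimensional subspace of $\Rn$, and $V$ is a nonrandom set with $|V|\to\infty$, then $\norm{\xi_V}_\infty\le(1+o(1))\sqrt{2\log|V|/N}$.
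\end{lemma}
\begin{proof}
(i) For $\norm u=1$ and $0<t<1$, Fact~\ref{fact:dg} bounds the probability of $|\ip u{Gu}-1|\ge t$ by $2e^{-mt^2/12}$. The unit spheres of the spaces $\R^V$, $|V|=s$, have $\frac14$-nets with at most $(9en/s)^s$ points in total, and $\delta_s$ is at most twice the largest deviation on these nets. Take $t^2=60s\log(en/s)/m$.

(ii) Write $\xi=\gamma/\norm\gamma$ with $\gamma$ standard Gaussian. The number of $i$ with $\gamma_i^2>2c\log(N/s)$ is binomial with mean $N(s/N)^{c+o(1)}$. Whp it exceeds $s$ if $c<1$ and is less than $s$ if $c>1$.

(iii) Use Fact~\ref{fact:dg} with $k=1$ and a union bound.
\end{proof}

\section{Forward-reflected-backward splitting with an arbitrary step-size}\label{sec:two}

In this section $f$ is proper, lsc and prox-bounded, $0<\lambda<\lambda_f$, and $g$ is a convex quadratic function with Hessian $Q$.

\subsection{Basic properties}

The merit function of~\cite{WW} is $F(x)+\frac1{4\lambda}\norm{x-y}^2$, and its decrease comes from comparing $x_{k+1}$ with $x_k$ in the proximal subproblem. We compare $x_{k+1}$ with $x_{k-1}$ instead.

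\begin{defn}[Symmetric merit function]
For $x,y\in\Rn$, set
\[
E(x,y)=F(x)+F(y)+\frac1{2\lambda}\norm{x-y}^2-\norm{x-y}_Q^2.
\]
\end{defn}

\begin{lemma}\label{lem:pam}
If $x_{k-1},x_k\in\dom f$, then~\eqref{frb} is equivalent to
\begin{equation}\label{pam}
x_{k+1}\in\argmin_x\Big\{E(x,x_k)+\tfrac12\norm{x-x_{k-1}}_Q^2\Big\},
\end{equation}
and consequently
\begin{equation}\label{descent}
E(x_{k+1},x_k)+\tfrac12\norm{x_{k+1}-x_{k-1}}_Q^2\le E(x_k,x_{k-1}).
\end{equation}
\end{lemma}
\begin{proof}
The function $x\mapsto g(x)-\norm{x-x_k}_Q^2+\frac12\norm{x-x_{k-1}}_Q^2$ is affine with gradient $2\nabla g(x_k)-\nabla g(x_{k-1})$. Hence the objective in~\eqref{pam} differs by a constant from that of the proximal subproblem in~\eqref{frb}. For~\eqref{descent}, test~\eqref{pam} with $x=x_{k-1}$ and use the symmetry of $E$.
\end{proof}

The even and odd iterates of FRB are therefore the two blocks of a proximal alternating minimization of $E$, in the sense of~\cite{ABRS} but with the seminorm $\norm\cdot_Q$.

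\subsection{Convergence under the KL property}

Call $(x,y)$ a \emph{cycle} if the sequence $x,y,x,y,\dots$ satisfies~\eqref{frb}. Call $x$ a \emph{fixed point} if $(x,x)$ is a cycle.

\begin{theorem}[Period at most two]\label{thm:two}
Suppose that $E$ is a KL function, as is the case when $f$ is semialgebraic. Suppose also that there is $\alpha>0$ with $\norm{x-y}_Q^2\ge\alpha\norm{x-y}^2$ for all $x,y\in\dom f$. Then every bounded FRB sequence satisfies $\sum_k\norm{x_{k+2}-x_k}<\infty$, and $(x_{2k-1},x_{2k})$ converges to a cycle.
\end{theorem}
\begin{proof}
We apply Fact~\ref{fact:abs} to $E$ and $w_k=(x_{2k-1},x_{2k})$, $k\ge1$. Two applications of~\eqref{descent} give the first hypothesis with $a=\alpha/2$. With $K=\lambda^{-1}\Id-2Q$, we have
\[
\partial E(x,y)=\big(\partial F(x)+K(x-y)\big)\times\big(\partial F(y)+K(y-x)\big).
\]
Optimality in~\eqref{pam} gives $Q(x_{k-1}-x_{k+1})\in\partial F(x_{k+1})+K(x_{k+1}-x_k)$. Thus
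\[
\big(Q(x_{2k-1}-x_{2k+1})+K(x_{2k}-x_{2k+2}),\ Q(x_{2k}-x_{2k+2})\big)\in\partial E(w_{k+1}),
\]
which gives the second hypothesis. Finally, $x_k\in\prox_{\lambda f}(u_k)$ with $(u_k)$ bounded. If $x_{k_j}\to x^*$, then comparing $x_{k_j}$ with $x^*$ in this subproblem yields $\limsup_jf(x_{k_j})\le f(x^*)$, so $f(x_{k_j})\to f(x^*)$ by lower semicontinuity. This gives the last hypothesis along any convergent subsequence of $(w_k)$. It also allows us to pass to the limit in the inequalities defining~\eqref{frb}, so the limit of $(w_k)$ is a cycle.
\end{proof}

\begin{remark}
(i) (Comparison to known results) Period-two theorems based on a symmetric energy go back to Goles and Olivos~\cite{GO} for threshold networks; see also~\cite{PT}. A form of~\eqref{pam} with Bregman distances appears in~\cite[(3.2b)]{WTOW}, where it is used under a step-size restriction. The symmetry available for quadratic $g$ is what removes the restriction.

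(ii) The theorem does not extend to all strongly convex $g$. Take $n=1$, $f=0$, $\lambda=1$, and let $g'$ be piecewise linear and strictly increasing with $g'(0)=-11$, $g'(42)=-9$, $g'(49)=20$. Then $0,42,49,0,42,49,\dots$ satisfies~\eqref{frb}.
\end{remark}

\section{The window of global recovery}\label{sec:window}

We return to~\eqref{prob}, where $f$ is the indicator function of $D$ and $Q=P$. Put
\[
S=\supp\tx,\qquad\mu=\lambda p,\qquad\delta=\delta_{3r},\qquad q(x)=\ip{x-\tx}{G(x-\tx)}.
\]
We assume that $|S|=r\ge1$, that $2r\le m<n$, and that $2\norm\tx\le l<\infty$. Almost surely, $G$ annihilates no nonzero $2r$-sparse vector. The iteration is
\begin{equation}\label{frbs}
x_{k+1}\in\proj_D\big(x_k-\mu G(2x_k-x_{k-1}-\tx)\big).
\end{equation}
The projections of $u$ onto $D$ are obtained by retaining $r$ entries of largest modulus and clipping them to $[-l,l]$. Indeed, the gain from retaining $u_i$ increases strictly with $|u_i|$.

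\subsection{Fixed points and cycles}

\begin{defn}
A vector $x\ne\tx$ is \emph{spurious} if its support $U$ has $r$ elements and $d=G(x-\tx)$ vanishes on $U$. Its \emph{strength} is
\[
\mu(x)=\min_{i\in U}|x_i|\big/\norm d_\infty.
\]
There are finitely many spurious points. We denote their largest strength by $\mu_*$, with $\mu_*=0$ if there are none.
\end{defn}

The following description of fixed points is familiar from hard thresholding~\cite{BE,CT}.

\begin{lemma}\label{lem:fix}
(i) Let $\delta\le\frac12$. Every spurious point satisfies $\norm x_\infty<l$, and the fixed points of~\eqref{frbs} other than $\tx$ are the spurious points with $\mu(x)\ge\mu$.

(ii) Let $x$ be spurious with support $U$. If $\norm x_\infty<l$, $\mu<\mu(x)$ and $\mu\norm{G_{UU}}<\frac23$, then $x$ is \emph{attracting}: FRB converges to $x$ from all initial pairs near $(x,x)$.
\end{lemma}
\begin{proof}
(i) For $|U|=r$, the unique minimizer $x'$ of $q$ on $\R^U$ satisfies $\norm{x'}_G\le\norm\tx_G$, so $\norm{x'}\le\sqrt3\norm\tx<l$. A fixed point with retained set $U$ minimizes $q$ on $\R^U\cap[-l,l]^n$, and hence equals $x'$. Thus $d_U=0$, and the rule for retaining entries becomes $\min_U|x_i|\ge\mu\norm d_\infty$. The right side is positive unless $x=\tx$. The converse follows from the same rule.

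(ii) Near $(x,x)$ the projection retains $U$ and does not clip, so the map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is affine. Its nonzero eigenvalues solve $z^2-(1-2a)z-a=0$, where $a\in(0,\frac23)$ is an eigenvalue of $\mu G_{UU}$. These roots are real, of opposite signs, and in $(-1,1)$, because the polynomial takes the values $2-3a$, $-a$, $a$ at $-1,0,1$.
\end{proof}

\begin{theorem}\label{thm:det}
Let $0<\varepsilon\le\frac1{12}$ and $\delta\le\varepsilon^2$. For every $\mu>0$ and every FRB sequence, $(x_{2k-1},x_{2k})$ converges to a cycle. Moreover:

(i) If $\mu_*<\mu\le\frac23-\varepsilon$, then $x_k\to\tx$ for every initial pair.

(ii) If $\mu(1-\delta)>\frac23$, then there are initial pairs arbitrarily close to $(\tx,\tx)$ whose limit cycle consists of two distinct points.
\end{theorem}
\begin{proof}
The set $D$ is compact and semialgebraic, so Theorem~\ref{thm:two} applies with $\alpha=p(1-\delta)$.

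(i) By Lemma~\ref{lem:fix}(i), it suffices to exclude a cycle $(x,y)$ with $x\ne y$. Monotonicity of $\proj_D$ gives $\ip{x-y}{(3\mu G-\Id)(x-y)}\ge0$. Hence $\mu\ge\frac14$, and $\rho=\mu+|1-2\mu|\le1-3\varepsilon$. Put
\[
V=S\cup\supp x\cup\supp y,\quad a=\max\{\norm{x-\tx},\norm{y-\tx}\},\quad c=\max\{\norm{x_{S^c}},\norm{y_{S^c}}\}.
\]
Since $x\in\R^V$, it is a projection onto $D$ of $u=\big(y-\mu G(2y-x-\tx)\big)_V$. We have
\[
u-\tx=(1-2\mu)(y-\tx)+\mu(x-\tx)+\eta,\qquad\norm\eta\le3\mu\delta a\le2\delta a.
\]
Therefore $\norm{u-\tx}\le(\rho+2\delta)a$ and $\norm{x_{S^c}}\le\norm{u_{S^c}}\le\rho c+2\delta a$. Retaining $r$ largest entries moves $u$ by at most $\norm{u_{S^c}}$, and clipping does not increase the distance to $\tx$. So $\norm{x-\tx}\le\norm{u-\tx}+\norm{u_{S^c}}$. The same bounds hold with $x$ and $y$ exchanged. It follows that $c\le2\delta a/(1-\rho)$, and then
\[
(1-\rho)a\le4\delta a+\rho c\le\frac{4\delta a}{1-\rho}.
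\]
Since $4\delta<(1-\rho)^2$, we get $a=0$, a contradiction.

(ii) For small nonzero $w\in\R^S$, the points $\tx\pm w$ lie in $D$, and
\[
\lambda E(\tx+w,\tx-w)=2\norm w^2-3\mu\ip w{Gw}<0.
\]
By~\eqref{descent}, $E$ is negative at the limit cycle reached from this pair. On the other hand, $E(x,x)=2F(x)\ge0$ for all $x$.
\end{proof}

\subsection{The strongest spurious point}

It remains to compute $\mu_*$. We work in the regime
\begin{equation}\label{regime}
r\log(en/r)=o(m),\qquad\limsup m/n<1,
\end{equation}
in which $n/r\to\infty$ and $0<\delta=O(\sqrt{r\log(n/r)/m})=o(1)$. Spurious points will be constructed by an exchange of indices, in the spirit of the coordinatewise optimality of Beck and Eldar~\cite{BE}. Put $\nu=1+\delta_2$.

\begin{lemma}\label{lem:swap}
Let $x\in\R^U$, and suppose that $d=G(x-\tx)$ vanishes on $U$. For $i\in U$ and $j\notin U$, there is $x'$ supported in $(U\setminus\{i\})\cup\{j\}$ with
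\[
d_j^2\le\nu^2x_i^2+\nu\big(q(x)-q(x')\big).
\]
\end{lemma}
\begin{proof}
Obtain $x'$ from $x$ by setting $x'_i=0$ and $x'_j=-d_j/\nu$. Then $q(x')\le q(x)-2d_j^2/\nu+\nu(x_i^2+d_j^2/\nu^2)$.
\end{proof}

\begin{theorem}\label{thm:mu}
Assume~\eqref{regime}, and let $\tx$ be nonrandom. Then whp
\[
(1-o(1))\log\frac nr\ \le\ \frac{m\,\mu_*^2}{2(1-p)\kappa}\ \le\ (1+o(1))\Big(\log\frac nr+2\log\frac r\kappa\Big).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $x$ be spurious with support $U$, and put $h=x-\tx$ and $d=Gh$. We have $U\ne S$, since otherwise $q(x)=\ip hd=0$. Let $T=S\setminus U$, $W=U\setminus S$ and $k=|T|=|W|\ge1$. Then $h=h_U-\tx_T$ and $h_U=G_{UU}^{-1}G_{UT}\tx_T$. For $\delta\le\frac12$ this gives $\norm h\le2\norm{\tx_T}$ and
\begin{equation}\label{hd}
\norm{x_W}\le\norm{h_U}\le\frac\delta{1-\delta}\norm{\tx_T},\qquad\norm{d_T+\tx_T}\le2\delta\norm{\tx_T}.
\end{equation}
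Put $t=(1+\sqrt\delta)\norm d_\infty$. If $j\in T$ and $|\tx_j|>t$, then $|d_j+\tx_j|\ge\frac12\sqrt\delta\,|\tx_j|$. By~\eqref{hd}, such indices contribute at most $16\delta\norm{\tx_T}^2$ to $\norm{\tx_T}^2$. The others contribute at most $t^2\min\{k,\kappa\}$. Hence, uniformly over spurious points,
\begin{equation}\label{tail}
\norm{\tx_T}^2\le(1+o(1))\min\{k,\kappa\}\norm d_\infty^2.
\end{equation}

Now fix any $U$ with $|U|=r$ and $|U\setminus S|=k$, and let $B$ consist of the rows of $G_{UU}^{-1}G_{UU^c}$ indexed by $W$. A spurious point with support $U$ has $x_W=B\tx_T$. From $G^2=G/p$ we get
\[
BB^\top=\big(p^{-1}G_{UU}^{-1}-\Id\big)_{WW},\qquad\norm B^2\le\frac1{p(1-\delta)}-1=(1+o(1))\frac{1-p}p.
\]
Almost surely $B$ has rank $k$, because $r\le\min\{m,n-m\}$. Its law is invariant under right multiplication by orthogonal maps of $\R^{U^c}$. Hence its row space is uniformly distributed in $\R^{U^c}$, and $\norm{B\tx_T}\le\norm B\norm{\Pi\tx_T}$, where $\Pi$ projects onto that space.

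For given $k$ there are at most $e^{k\ell(k)}$ sets $U$, where $\ell(k)=\log(e^2nr/k^2)\ge\log(n/r)$. Apply Fact~\ref{fact:dg} with $\beta_k=2\ell(k)+\sqrt{\ell(k)}$. The probability that $\norm{\Pi\tx_T}^2\ge\beta_kk\norm{\tx_T}^2/(n-r)$ for some $k$ and $U$ is at most
\[
\sum_{k=1}^r\Big(\beta_ke^{1-\sqrt{\ell(k)}}\Big)^{k/2}=o(1).
\]
Thus whp every spurious point satisfies
\[
k\,\mu(x)^2\norm d_\infty^2\le\norm{x_W}^2\le(1+o(1))\frac{2(1-p)k\,\ell(k)}m\norm{\tx_T}^2.
\]
On $[1,r]$, the function $\ell$ decreases and $s\mapsto s\ell(s)$ increases, so $\min\{k,\kappa\}\ell(k)\le\kappa\ell(\kappa)$. Together with~\eqref{tail}, this proves the upper bound.

\emph{Lower bound.} Both $\mu_*$ and $\kappa$ are invariant under scaling of $\tx$, so assume that the maximum in~\eqref{kappa} is attained at $t=1$. Now let $T=\{j\in S:|\tx_j|\le1\}$ and $R=S\setminus T$, so that $\norm{\tx_T}^2=\kappa$. We charge a price for using the indices of $T$: let $x$ minimize the lsc function
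\[
J(x)=q(x)+\tau\,|T\cap\supp x|,\qquad\tau=1+\sqrt\delta,
\]
over the set $\{\norm x_0\le r\}$, on which it is coercive. Put $U=\supp x$, $d=G(x-\tx)$ and $w=x-\tx+\tx_{T\setminus U}$. Since $w$ vanishes on $T\setminus U$, we have $\norm{x-\tx}^2\ge\norm w^2+\kappa-|T\cap U|$. Hence $J(x)\le J(\tx_R)\le(1+\delta)\kappa$ implies
\[
(1-\delta)\norm w^2+\sqrt\delta\,|T\cap U|\le2\delta\kappa.
\]
As $x-\tx_R=w+\tx_{T\cap U}$, for $\delta\le\frac14$ we obtain
\begin{equation}\label{close}
\norm{x-\tx_R}^2\le2\norm w^2+2|T\cap U|\le4\sqrt\delta\,\kappa.
\end{equation}

Next we find a large entry of $d$ outside $S$. Put $\mu_0=\sqrt{2(1-p)\kappa\log(n/r)/m}=o(1)$ and $v=G\tx_T$. Then $\norm v^2=(1+O(\delta))\kappa/p$ and $\norm{v_S}^2=(1+O(\delta))\kappa$, so $\norm{v_{S^c}}^2=(1+o(1))\kappa(1-p)/p$. The direction of $v_{S^c}$ is uniform in $\R^{S^c}$. By Lemma~\ref{lem:prob}(ii), at least $2r$ of its entries have modulus at least $(1-o(1))\mu_0$. Choose a set $Y$ of $r$ such indices outside $U$. We have $d=G(x-\tx_R)-v$, and $x-\tx_R$ vanishes on $Y$. So~\eqref{close} gives
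\[
\norm{d_Y}_\infty\ge\frac{\norm{v_Y}-\delta\norm{x-\tx_R}}{\sqrt r}\ge(1-o(1))\mu_0-2\delta^{5/4}\sqrt{\kappa/r}=(1-o(1))\mu_0,
\]
where the last step uses $\delta\sqrt{\kappa/r}=O(\mu_0)$.

In particular $x\ne\tx$. Minimality gives $d_U=0$. It also gives $|U|=r$, since otherwise an index of $Y$ could be added free of charge. Thus $x$ is spurious. Let $\theta=\min_U|x_i|$, and apply Lemma~\ref{lem:swap} at an index attaining this minimum. Because $J(x')\ge J(x)$,
\[
d_j^2\le\nu^2\theta^2\quad(j\notin T),\qquad d_j^2\le\nu^2\theta^2+\nu\tau\quad(j\in T).
\]
The first inequality, used on $Y$, gives $\theta\ge(1-o(1))\mu_0$. The two together give $\mu(x)^{-2}\le\nu^2+\nu\tau/\theta^2\le(1+o(1))\mu_0^{-2}$.
\end{proof}

\subsection{The main result}

\begin{theorem}[Exact window of FRB]\label{thm:window}
Assume~\eqref{regime}, and let $\tx$ be nonrandom with $\log(r/\kappa)=o(\log(n/r))$. Fix $\varepsilon\in(0,1)$, and define $\lambda_\pm$ by~\eqref{ends}. Whp the following hold for all $\lambda>0$ simultaneously.

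(i) If $\lambda\le(1-\varepsilon)\lambda_-$, then FRB has an attracting fixed point outside $C$.

(ii) If $(1+\varepsilon)\lambda_-\le\lambda\le(1-\varepsilon)\lambda_+$, then every FRB sequence converges to $\tx$.

(iii) If $\lambda\ge(1+\varepsilon)\lambda_+$, then some FRB sequences starting arbitrarily close to $\tx$ approach a cycle of two distinct points.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:mu} gives $\mu_*=(1+o(1))p\lambda_-=o(1)$, while $p\lambda_+=\frac23$ and $\delta=o(1)$. Statement (i) follows from Lemma~\ref{lem:fix}, and the other two from Theorem~\ref{thm:det}.
\end{proof}

The condition on $\kappa$ holds for every $\tx$ when $r=n^{o(1)}$, and for every $r$ when $\kappa/r$ is bounded away from zero. Without it, Theorem~\ref{thm:mu} still locates the lower end up to a constant factor whenever $r\le n^{1-c}$ for a fixed $c>0$.

\begin{corollary}[Fixed step-size]\label{cor}
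Assume~\eqref{regime}, $m=o(n)$ and $r\to\infty$. Let the nonzero entries of $\tx$ be independent copies of a standard Gaussian $Z$, independent of $A$. Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and set
\[
m_\lambda=\Big(\frac{2\kappa_0}{\lambda^2}\,n^2r\log\frac nr\Big)^{1/3},\qquad\kappa_0=\max_{t>0}\frac{\mathbb E[Z^2\mathbf 1_{|Z|\le t}]}{t^2}\approx0.214.
\]

(i) If $m\ge(1+\varepsilon)m_\lambda$, then whp FRB converges to $\tx$ from every start. If $m\le(1-\varepsilon)m_\lambda$, then whp it fails from some start.

(ii) The same holds, with threshold $m_1$, for alternating projections between $C$ and $\{x:\norm x_0\le r\}$.
\end{corollary}
\begin{proof}
(i) The functions $a\mapsto(a/t)^2\mathbf 1_{a\le t}$ on $\R_+$ have total variation $2$, so $\kappa/r\to\kappa_0$ by the Glivenko-Cantelli theorem. Hence $(\lambda_-/\lambda)^2=(1+o(1))(m_\lambda/m)^3$, while $\lambda_+\to\infty$. Apply Theorem~\ref{thm:window} conditionally on $\tx$.

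(ii) This method is iterative hard thresholding with Gram matrix $G$ and step $p$. Its fixed points are $\tx$ and the spurious points of strength at least $p$. By~\cite[Theorem 3.6]{CT}, its iterates converge to a fixed point when $\delta_{2r}<1$ and $p(1+\delta_{2r})<1$. Now use Theorem~\ref{thm:mu}.
\end{proof}

For every $r=o(n)$ we have $r\log(en/r)=o(m_\lambda)$ and $m_\lambda=o(n)$. So the corollary locates the transition for all sublinear sparsities tending to infinity.

\section{The setting of the numerical experiments}\label{sec:exp}

The experiments of~\cite{WW} use $r=\lceil m/5\rceil$, which lies outside~\eqref{regime}, and they start at the origin. We show that neither feature, taken alone, removes the obstruction. The first proof minimizes the residual under a constraint on the overlap with $S$, a device used for sparse regression by Gamarnik and Zadik~\cite{GZ}.

\begin{theorem}[Proportional sparsity]\label{thm:prop}
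Let $r=\lceil m/5\rceil$, let $m/n\to p_0\in(0,\frac16]$, and let $\tx$ have Gaussian entries as in Corollary~\ref{cor}. Then whp $\mu_*>p/4$. Consequently, if $l$ is large enough, FRB has an attracting fixed point outside $C$ for every $\lambda\le\frac14$.
\end{theorem}
\begin{proof}
The consequence follows from Lemma~\ref{lem:fix}(ii). Suppose that $\mu_*\le\mu:=p/4$. For $0\le k\le r$ define
\[
\phi(k)=\min\{q(x):x\in\R^U,\ |U|=r,\ |S\setminus U|\ge k\}.
\]
Let $k\ge1$, let $(x,U)$ attain this minimum, and put $d=G(x-\tx)\ne0$, $\theta=\min_U|x_i|$ and $\Delta=\phi(k)-\phi(k-1)\ge0$. Then $d_U=0$, and $\theta\le\mu\norm d_\infty$ because either $\theta=0$ or $x$ is spurious. Note that $\nu=1+o(1)$. If $|S\setminus U|>k$, every exchange of indices would be admissible, and Lemma~\ref{lem:swap} would give $\norm d_\infty\le\nu\theta\le\nu\mu\norm d_\infty$, which is impossible. Thus $|S\setminus U|=k$.

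The same lemma gives $d_j^2\le\nu^2\theta^2+\nu\Delta$ on $S\setminus U$, and $d_j^2\le\nu^2\theta^2$ elsewhere. Hence $\theta^2\le\mu^2(\nu^2\theta^2+\nu\Delta)$, and
\[
\phi(k)=p\norm d^2\le(1+o(1))\Big(\frac{m\mu^2}{1-\mu^2}+pk\Big)\Delta\le(1+o(1))\,p\Big(\frac r{15}+k\Big)\Delta.
\]
So $\log(\phi(k-1)/\phi(k))\le-(1-o(1))/(p(k+r/15))$ for $k\ge2$. Sum over $k_0<k\le r$, where $k_0=\lfloor r/5\rfloor$, and use $\phi(r)\le q(0)=(1+o(1))\norm\tx^2$. This yields
\begin{equation}\label{small}
\phi(k_0)\le(1+o(1))\,4^{-1/p_0}\norm\tx^2.
\end{equation}

For fixed $U$, the minimum of $q$ on $\R^U$ is $p^{-1}\norm{\Pi\tx_{S\setminus U}}^2$, where $\Pi$ projects onto $\operatorname{ran}P\cap\R^{U^c}$. This is a uniformly distributed $(m-r)$-dimensional subspace of $\R^{U^c}$. Apply Fact~\ref{fact:dg} with $\beta=p_0^{1/10}/6$ to all $U$ with $|S\setminus U|=k_0$. The total failure probability is at most
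\[
(e^2nr/k_0^2)^{k_0}(e\beta)^{(m-r)/2}=\big(125e^{12}/6^{10}+o(1)\big)^{k_0}=o(1).
\]
The density of $|Z|$ is at most $\sqrt{2/\pi}$, so the $k_0$ smallest of the $\tx_j^2$, $j\in S$, sum to at least $(\int_0^{1/5}\frac\pi2u^2\,du-o(1))\norm\tx^2$. The integral exceeds $1/240$. Since $(m-r)/m\to\frac45$, we conclude that
\[
\phi(k_0)\ge\frac45\cdot\frac\beta{240}\norm\tx^2=\frac{p_0^{1/10}}{1800}\norm\tx^2.
\]
This contradicts~\eqref{small}, because $s^{1/10}4^{-s}\le6^{1/10}/4096<1/1800$ for $s=1/p_0\ge6$.
\end{proof}

If all $r$-sparse signals are to be recovered with the same matrix, then starting at the origin does not change the order of the critical step-size, at least for moderate $r$.

\begin{theorem}[Start at the origin]\label{thm:origin}
Let $\sqrt n\le m=o(n)$, $r\to\infty$ and $r\le m^{1/3}$, and put $\Lambda=n\sqrt{r\log n}/m^{3/2}$.

(i) There is an absolute constant $c$ such that, if $c\Lambda\le\lambda\le n/(2m)$, then whp FRB converges to $\tx$ from every start, simultaneously for all $\tx$ with $\norm\tx_0=r$ and $2\norm\tx\le l$.

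(ii) If $\lambda=o(\Lambda)$, then whp there is such an $\tx$, depending on $A$, for which FRB with $x_{-1}=x_0=0$ keeps the same wrong support forever.
\end{theorem}
\begin{proof}
(i) In the notation of~\eqref{hd}, every spurious point has $\mu(x)\norm{d_T}\le\norm{x_W}$. Hence~\eqref{hd} gives $\mu_*\le3\delta$ for all $\tx$ once $\delta\le\frac14$. Apply Lemma~\ref{lem:prob}(i) and Theorem~\ref{thm:det}(i).

(ii) \emph{Step 1: the signal.} Choose an integer $s\to\infty$ with $s=o(r)$ and $\beta:=\sqrt{s\log n/m}\ge15\mu$. Let $w$ be the indicator vector of $W=\{1,\dots,s\}$, and put $v=Gw$ and $\Gamma=G-\Id$. The projections of $v$ onto $w^\perp$ and onto $\R^{W^c}$ have uniform directions and squared norms $(1+o(1))s/p$. By Lemma~\ref{lem:prob}, the first has entries $O(\beta)$, and the $r$ largest entries of the second have modulus at least $(\sqrt{4/3}-o(1))\beta$. Split the indices of these $r$ entries, by a fixed rule, into sets $T$ and $R$ of sizes $s$ and $r-s$. Let $\sigma=\operatorname{sign}v$.

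Let $u$ be $\sigma_T$ or $\sigma_R$, and put $t=\norm u^2$. Let $v'$ be the component of $v$ orthogonal to $w$ and $u$. Since $\ip vu=O(t\beta)$ and $Gv=v/p$, we have
\[
\norm{v'}_\infty=O(\beta),\qquad\norm{v'}^2=(1+o(1))s/p,\qquad\ip{\Gamma u}{v'}=O(t\beta/p).
\]
Decompose $\Gamma u$ orthogonally along $w$, $u$, $v'$ and their orthogonal complement.
\begin{itemize}
\item The first component is $\ip vu\,w/s$.
\item The second vanishes on $W$ and has entries of modulus at most $\delta_t=O(\sqrt{t\log n/m})$.
\item The third has entries $O(t\log n/m)=o(\sqrt{t\log n/m})$.
\item The fourth has squared norm at most $\norm{Gu}^2\le(1+\delta)t/p$. Given $v$, the law of $G$ is invariant under conjugation by orthogonal maps fixing $w$, $v$ and $u$, so this component has uniform direction. By Lemma~\ref{lem:prob}(iii), its entries are $O(\sqrt{t\log n/m})$, and those in $W$ have modulus at most $(\sqrt{2/3}+o(1))\sqrt{t\log n/m}$.
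\end{itemize}
Set $M=4s/\ip v{\sigma_R}$, which tends to infinity, and $z=M\sigma_R$. Since $s=o(r)$ and $\sqrt{4/3}-\sqrt{2/3}>\frac14$, we obtain
\begin{equation}\label{fields}
\norm{\Gamma z-4w}_\infty=o(1),\qquad\norm{\Gamma\sigma_T}_\infty=O(\beta),\qquad\min_{i\in W}(\Gamma\sigma_T)_i\ge\beta/4.
\end{equation}
Take $\tx=z+\sigma_T$ and $U=R\cup W$. The iteration is homogeneous in $(\tx,l)$, so we may assume $l\ge2\norm\tx$.

\emph{Step 2: the iterates.} Let $(x_k)$ be the sequence obtained from $x_{-1}=x_0=0$ by retaining $U$ at every step, without clipping. With $b_k=\Gamma(\tx-2x_k+x_{k-1})$, it satisfies
\begin{equation}\label{lin}
x_{k+1}=(1-2\mu)x_k+\mu x_{k-1}+\mu\big(z+(b_k)_U\big),
\end{equation}
and the discarded vector is $\mu(\sigma_T+b_k)_{U^c}$. We verify that this is the FRB sequence.

Define $a_{-1}=0$, $a_0=1$ and $a_{k+1}=(1-2\mu)a_k+\mu a_{k-1}$. Then $0\le a_k\le1$ and $\mu\sum_ka_k=1$. Moreover $a_k=(1+O(\mu))\zeta^k$ uniformly in $k\ge0$, where $\zeta=1-\mu+O(\mu^2)$ is the positive characteristic root. Solving~\eqref{lin} gives $x_k=c_kz+y_k$, where
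\[
c_k=\mu\sum_{0\le j<k}a_j,\qquad y_k=\mu\sum_{0\le j<k}a_{k-1-j}(b_j)_U.
\]
Since $1-2c_k+c_{k-1}=a_k$, we have
\[
b_k=a_k\Gamma z+\Gamma\sigma_T-\Gamma(2y_k-y_{k-1}).
\]
By~\eqref{fields}, the sum of the first two terms has entries at most $c'(a_k+\beta)$ in modulus, for a constant $c'$. Suppose inductively that $\norm{b_j}_\infty\le(c'+1)(a_j+\beta)$ for $j<k$. Then for $0\le j\le k$,
\[
\norm{y_j}_\infty\le(c'+1)(2\mu j\zeta^j+\beta)=O(\log n)(a_j+\beta),
\]
as one sees by treating $\mu j\le4\log n$ and $\mu j>4\log n$ separately. Entries of $\Gamma$ have modulus at most $\delta_2$, and $r\delta_2\log n=o(1)$. Thus $\norm{\Gamma(2y_k-y_{k-1})}_\infty=o(a_k+\beta)$ uniformly in $k$, which closes the induction.

It follows from~\eqref{fields} that the entries of $b_k$ are $o(1)$ outside $W$ and at least $3a_k+\beta/5$ on $W$. Hence the discarded entries have modulus at most $2\mu$. On $R$, the entries of $x_k$, $k\ge1$, have modulus at least $c_k(M-1)\ge3\mu$. On $W$, the entries of $x_1$ and $x_2$ are at least $3\mu$, and~\eqref{lin} preserves this bound because $3\mu(1-\mu)+\mu\beta/5\ge3\mu$. Finally, $\norm{x_k}_\infty\le M+O(1)<l$. So at every step the projection in~\eqref{frbs} is unique and retains $U\ne S$.
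\end{proof}

\section{Conclusion and future work}\label{sec:end}

On the sparse feasibility problem of~\cite{WW}, FRB approaches a cycle of period at most two for every step-size. In the regime of Theorem~\ref{thm:window}, it recovers the signal from every start precisely in the window~\eqref{ends}, up to factors $1+o(1)$. For strongly underdetermined systems, the step-sizes dictated by the global Lipschitz constant fall below this window.

We have not determined the probability of success for a Gaussian signal and a start at the origin, which is the quantity tabulated in~\cite{WW}. Theorem~\ref{thm:prop} allows an unfavorable start, and Theorem~\ref{thm:origin} an unfavorable signal. It would also be interesting to find the limit of $\mu_*$ when $r$, $m$ and $n$ are proportional, and to identify the nonquadratic functions $g$ for which Theorem~\ref{thm:two} remains true.

\end{document}
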